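# How many components can a sparse tensor factorization identify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse PARAFAC model writes the joint law of $p$ categorical variables as a mixture of $k$ product distributions, each departing from a common baseline on a few variables. We ask how large $k$ can be before the tensor stops determining its components. For variables with $d$ levels and components supported on distinct random sets of size $s\ge3$, with $(d,s)\ne(2,3)$, we find the limiting probability that the factorization is unique. The critical rank has order $p^{s-1-\theta}$, where $\theta$ is the larger of $1/\{(d-1)^{s-1}+1\}$ and $(s-1)/d^{s-1}$. Kruskal's criterion and its Lovitz–Petrov extension cannot certify ranks beyond order $p^{\lfloor s/2\rfloor}$. For binary tables the transition is sharp, and occurs at an explicit multiple of $p^{s-3/2}$ given by the load threshold of cuckoo hashing. Past the transition, we determine how far the dimension of the model falls below its number of parameters.

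KEYWORDS: Contingency table; Identifiability; Latent class; PARAFAC; Phase transition; Random hypergraph.

## 1 Introduction

Factorizations of contingency tables serve two purposes. They give parsimonious estimates of a joint distribution, and their components are read as subpopulations with characteristic response profiles. The second use requires that the distribution determine the components. If two factorizations give the same table, no amount of data can choose between them.

Let $\pi$ be the probability tensor of $y=(y_1,\dots,y_p)\in\{1,\dots,d\}^p$. Dunson and Xing (2009) modeled $\pi$ as a mixture of product distributions. To handle large $p$, Zhou, Bhattacharya, Herring and Dunson (2013) introduced the sparse PARAFAC (sp-PARAFAC) factorization

$$
\pi=\sum_{h=1}^k\nu_h\,\lambda_h^{(1)}\otimes\cdots\otimes\lambda_h^{(p)},\qquad \lambda_h^{(j)}=\lambda_0^{(j)}\ \text{ for } j\notin S_h, \tag{1}
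$$

with known baseline vectors $\lambda_0^{(j)}$ and small random sets $S_h$, which we call *supports*. They counted the parameters of (1) and proved posterior concentration for $\pi$ when $k$ is bounded. They did not consider whether the components can be recovered.

Sparsity works against the usual arguments for uniqueness. Allman, Matias and Rhodes (2009) proved generic identifiability of latent class models by grouping the variables into three blocks and applying the theorem of Kruskal (1977). However, the parameters in (1) form a null set for their result, and on any given variable almost all components coincide. Models with equality constraints between classes have been treated by Xu (2017), Gu and Xu (2020) and Bowers and Culpepper (2024). The last of these allows arbitrary patterns of equalities, again through Kruskal's theorem. Lovitz and Petrov (2023) strengthened that theorem, and Wang and Yuan (2026) added information from the zeros of a nonnegative tensor. For the Gaussian analogue of (1), Drton et al. (2023) studied the dimension of factor models with a prescribed sparsity pattern.

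With supports of size $s$, the Kruskal and Lovitz–Petrov conditions force $k=O(p^{\lfloor s/2\rfloor})$, however the variables are grouped (Remark 3.4). In the other direction, the tensors (1) range over a linear space of dimension of order $p^s$. We locate the transition inside this gap. For binary variables and $s=4$, for example, a random factorization is unique with probability tending to one when $k\le0.097\,p^{5/2}$. When $k\ge0.099\,p^{5/2}$, it belongs with probability tending to one to a continuum of equivalent factorizations.

The mechanism is as follows. Components whose supports share $s-1$ variables can trade mass with each other. If there are enough of them, a trade can leave all moments of orders $s$ and $s-1$ unchanged. It then shows in the moments of order $s-2$, unless trades elsewhere in the table cancel it. Whether they can is a matching problem between trades and moments. When $d$ is large relative to $s$, a second obstruction appears earlier, involving only two groups of components.

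## 2 Sparse Factorizations as Polynomials

### 2.1 Model and prior

A *pattern* $\mathcal H=\{S_1,\dots,S_k\}$ is a family of distinct $s$-subsets of $\{1,\dots,p\}$. Its parameters are positive weights $\nu_h$ summing to one, and positive probability vectors $\lambda_h^{(j)}\neq\lambda_0^{(j)}$ for $j\in S_h$. The baseline is arbitrary.

We call $\mathcal H$ *identifiable* if, for almost every parameter value, $\pi$ has no other representation (1) with at most $k$ components and supports of size at most $s$, apart from relabeling. The competing representation may use different supports. We call $\mathcal H$ *degenerate* if every parameter value lies on a curve along which $\pi$ is constant. The *defect* $\Delta(\mathcal H)$ is the number of continuous parameters, $k\{s(d-1)+1\}-1$, minus the dimension of the resulting set of tensors.

Truncate the prior of Zhou et al. (2013) to $k$ components, and condition on the supports being distinct and of size $s$. The pattern is then uniformly distributed and the parameters have a density. Our main result therefore gives the conditional prior probability that the factorization is unique.

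### 2.2 Induced polynomial parameterization

We use moments centered at the baseline, in the spirit of Bahadur (1961). Let $\tilde y_j\in\mathbb R^{d-1}$ be the vector of indicators of the first $d-1$ levels of $y_j$, minus its baseline mean. For blocks of indeterminates $x_j=(x_{j1},\dots,x_{j,d-1})$, put

$$
f(x)=E_\pi\prod_{j=1}^p(1+\langle\tilde y_j,x_j\rangle).
$$

The map $\pi\mapsto f$ is linear and injective. Let $a_{hj}$ hold the first $d-1$ coordinates of $\lambda_h^{(j)}-\lambda_0^{(j)}$. Write $a_{hj}=u_{hj}/b_{hj}$, where $b_{hj}$ is a scalar and the first nonzero coordinate of $u_{hj}$ is one. With $w_h=\nu_h/\prod_{j\in S_h}b_{hj}$, model (1) becomes

$$
f(x)=\sum_{h=1}^k w_h\prod_{j\in S_h}(b_{hj}+\langle u_{hj},x_j\rangle). \tag{2}
$$

The terms of degree $s$ involve exactly $k$ different sets of blocks. A component with support of size at most $s$ can account for only one of these sets. Any competing representation therefore has the same supports and the same $w_h$ and $u_{hj}$, and differs only in replacing $b$ by some $b+\delta$. It gives the same tensor if and only if

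$$
\sum_{h=1}^k w_h\sum_{\emptyset\ne I\subset S_h}\Big(\prod_{i\in I}\delta_{hi}\Big)\phi_{h,I}=0,
\qquad \phi_{h,I}=\prod_{j\in S_h\setminus I}(b_{hj}+\langle u_{hj},x_j\rangle). \tag{3}
$$

Conversely, every sufficiently small real solution of (3) gives valid parameters. Positivity is an open condition, and the weights still sum to $f(0)=1$.

We call a parameter value *generic* if the ratios $w_h/w_1$ for $h>1$, the $b_{hj}$, and the last $d-2$ coordinates of the $u_{hj}$ are algebraically independent over $\mathbb Q$. Almost every value is generic.

## 3 Identifiability threshold

### 3.1 Preliminaries

Set

$$
r=s-1,\qquad D=(d-1)^r,\qquad \ell=(d-1)^{r-1},\qquad N=\binom p{r-1},\qquad
\theta=\max\Big\{\frac1{D+1},\frac r{d^r}\Big\}.
$$

A *facet* is a set of $r$ variables, and a *ridge* is a set of $r-1$ variables. Let $m_T$ be the number of supports containing the facet $T$. We call $T$ *overloaded* if $m_T>D$, and *full* if $m_T\ge d^r$. Here $d^r$ is the dimension of the space $\mathcal P_T$ of polynomials in $(x_j)_{j\in T}$ that are affine in each block, and $D$ is the dimension of its part of degree $r$.

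For a uniformly random pattern, $m_T$ has mean asymptotic to $\mu=s!\,k/p^r$. Define

$$
c_p=\frac{p\,\mu^{D+1}}{(D+1)!},\qquad \Lambda_p=\frac{p^r\mu^{d^r}}{r!\,(d^r)!}.
$$

For small $\mu$, these approximate the expected number of overloaded facets through a given ridge and the expected total number of full facets.

Let $Q(\xi,j)=\Pr\{\mathrm{Poisson}(\xi)\ge j\}$. When $\max(r-1,\ell)\ge2$, the equation $\xi Q(\xi,\ell)=r\ell\,Q(\xi,\ell+1)$ has a unique positive root $\xi^*$. Put

$$
c^*=\frac{\xi^*}{Q(\xi^*,\ell)^{r-1}},\qquad
G(c)=\max_{0\le\xi\le c}\Big\{\frac cr\,Q(\xi,\ell)^r-\ell\,Q(\xi,\ell+1)\Big\}.
$$

These quantities come from cuckoo hashing. In a random $r$-uniform hypergraph with mean degree $c$, assign as many edges as possible to one of their own vertices, with at most $\ell$ edges per vertex. The number of unassigned edges per vertex converges to $G(c)$, which is zero for $c<c^*$ and positive for $c>c^*$. See Lelarge (2012, Theorems 1 and 2 and the comment following them) and Fountoulakis, Khosla and Panagiotou (2016).

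### 3.2 Assumptions

We let $p\to\infty$, with $k$ depending on $p$.

**(A1)** The integers $d\ge2$ and $s\ge3$ are fixed, and $(d,s)\ne(2,3)$.

**(A2)** The pattern $\mathcal H$ is uniform among families of $k$ distinct $s$-sets.

**(A3)** $c_p\to c$ and $\Lambda_p\to\Lambda$, with $c,\Lambda\in[0,\infty]$.

Condition (A1) ensures that $c^*$ is defined. Condition (A3) always holds along subsequences.

### 3.3 Main results

**Theorem 3.1.** *Assume (A1)–(A3) and $c\ne c^*$. Then*

$$
\Pr(\mathcal H\text{ is identifiable})\longrightarrow
\begin{cases}(1+\Lambda)\exp(-\Lambda)&\text{if } c<c^*\text{ and }\Lambda<\infty,\\[2pt] 0&\text{otherwise.}\end{cases}
$$

*With probability tending to one, $\mathcal H$ is either identifiable or degenerate.*

**Theorem 3.2.** *Assume (A1)–(A3) with $c,\Lambda<\infty$. Then $\Delta(\mathcal H)/\binom p{s-2}\to G(c)$ in probability.*

The proofs are in the appendix. Theorem 3.1 places the critical rank at order $p^{s-1-\theta}$, and the nature of the transition depends on which term attains the maximum in $\theta$. If $1/(D+1)>r/d^r$, the transition is sharp and occurs at

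$$
k^*=\frac{\{(D+1)!\,c^*\}^{1/(D+1)}}{s!}\;p^{\,s-1-1/(D+1)}.
$$

This covers all binary tables with $s\ge4$. There $k^*=\sqrt{2c^*}\,p^{s-3/2}/s!$, with $c^*\approx2.754,\ 3.907,\ 4.962$ for $s=4,5,6$. If $1/(D+1)<r/d^r$, the limiting probability decreases continuously in $k/p^{s-1-\theta}$. When the two terms are equal, it decreases continuously and then jumps to zero. Table 1 gives examples.

*Table 1. Exponent of the critical rank and type of transition.*

| | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|
| $d=2$ | not covered | $3-\frac12$, sharp | $4-\frac12$, sharp |
| $d=3$ | $2-\frac29$, continuous | $3-\frac19$, both | $4-\frac1{17}$, sharp |
| $d=4$ | $2-\frac18$, continuous | $3-\frac3{64}$, continuous | $4-\frac1{64}$, continuous |

Supports chosen by design do better than random ones by a factor of order $p^\theta$.

**Proposition 3.3.** *A pattern with no overloaded facet is identifiable. Under (A1), the largest identifiable pattern has $\{1+o(1)\}Dp^{s-1}/s!$ supports.*

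**Remark 3.4.** Group the variables into blocks $B_1,B_2,\dots$, and let $n_i$ be the dimension spanned by the $k$ factors on $B_i$. The conditions of Kruskal and of Lovitz and Petrov both require $2k\le1+\sum_i(n_i-1)$. Factors with $|S_h\cap B_i|\le s/2$ lie in a fixed space of dimension $O(|B_i|^{\lfloor s/2\rfloor})$, and each support has more than half of its elements in at most one block. Hence $\sum_in_i\le k+O(p^{\lfloor s/2\rfloor})$, and either condition forces $k=O(p^{\lfloor s/2\rfloor})$. Our exponent is at least $s-3/2>\lfloor s/2\rfloor$.

**Remark 3.5.** The supports and the directions $u_{hj}$ are determined at every rank. For generic parameters, inequality (7) below shows that only components containing an overloaded facet can be ambiguous. Near the threshold these are a vanishing fraction of all components.

## 4 Discussion

Sparse components can be recovered at ranks far beyond the number of variables. Uniqueness nevertheless fails well before the parameters outnumber the moments, because random supports overlap unevenly. Proposition 3.3 suggests that a prior which discourages such overlaps would keep more components interpretable.

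Our results concern the population tensor and do not bound the sample size needed to estimate the components. We have not treated the critical value $c=c^*$, the case $(d,s)=(2,3)$, repeated supports, or supports of unequal sizes. The last two occur under the unconditioned prior, and the reduction in Section 2.2 does not apply to them.

## Appendix

Throughout, $C$ denotes a constant that may change between occurrences, and "whp" means with probability tending to one. For a family $\mathcal K$ of facets, $\partial\mathcal K$ is the family of ridges contained in its members.

### A.1 Proof of Theorem 3.1

We exclude in turn solutions of (3) that involve many, moderately many, and boundedly many linked facets. The first two stages follow the plan used for the homology of random complexes by Aronshtam et al. (2013) and Linial and Peled (2016).

**Step 1: reductions.** We prove identifiability by showing that, at generic parameters, (3) has no nonzero complex solution. This property survives deletion of supports. We prove degeneracy by showing that, at all parameters, (3) has a real line of solutions through zero. This property survives addition of supports.

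By monotonicity we may assume that $k\to\infty$. Whp the uniform pattern can be sandwiched between two patterns that include each $s$-set independently, with probabilities $(1\pm k^{-1/3})k/\binom ps$. It is thus enough to treat independent inclusion with probability $q$, where $pq\sim\mu$. If $c$ or $\Lambda$ is infinite, we thin the pattern to $\mu=Kp^{-\theta}$ and let $K\to\infty$. So assume that both are finite, which gives $q=O(p^{-1-\theta})$.

Define the *weight* of a family $E$ of $s$-sets by

$$
\omega(E)=\Big|\bigcup_{S\in E}S\Big|-(1+\theta)|E|.
$$

The expected number of copies of a fixed $E$ in $\mathcal H$ is $O(p^{\omega(E)})$. Hence, for any constant $M'$, whp

$$
\omega(E)\ge0\quad\text{for all } E\subset\mathcal H\text{ with }|E|\le M'. \tag{4}
$$

We apply (4) only to families whose size is bounded in advance, and choose $M'$ accordingly. In particular, $m_T\le r/\theta\le d^r$ for every $T$. If each member of $E$ has at least $r$ elements in a set $V$, and at least $z$ members lie inside $V$, then

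$$
\omega(E)\le|V|-\theta|E|-z. \tag{5}
$$

Let $\mathcal C$ be the family of overloaded facets. Call $T\in\mathcal C$ *isolated* if $m_T=D+1$ and no support through $T$ contains another overloaded facet. Let $\mathcal C_0$ be the family of isolated facets, and put $B=\sum_{T\in\mathcal C\setminus\mathcal C_0}m_T$. Failure of isolation requires one further support among $O(p\,m_T)$ candidates. So $B$ has mean $O(p^r\mu^{D+2})=O(N\mu)$, and $B=o(N)$ whp.

Define $\operatorname{def}(\mathcal C)=\max_{\mathcal K\subset\mathcal C}(|\mathcal K|-\ell|\partial\mathcal K|)$.

**Lemma A.1.** *(a) $\operatorname{def}(\mathcal C)/N\to G(c)$ in probability. (b) If $c<c^*$, then for every $\eta>0$ there is $\epsilon>0$ such that, whp, every $\mathcal K\subset\mathcal C$ with $|\mathcal K|\ge\eta N$ satisfies $|\mathcal K|-\ell|\partial\mathcal K|\le-\epsilon N$.*

**Step 2: the two obstructions.** Let $\mathcal K$ be a family of facets, no two of which lie in a common support. Allow $\delta_{hi}\ne0$ only when $S_h\setminus\{i\}\in\mathcal K$. Then (3) is linear, and at every parameter value its solution space has dimension at least

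$$
\sum_{T\in\mathcal K}m_T-\dim\sum_{T\in\mathcal K}\mathcal P_T. \tag{6}
$$

For $\mathcal K\subset\mathcal C_0$, counting monomials shows that (6) equals $|\mathcal K|-\ell|\partial\mathcal K|-O(p^{r-2})$. If $c>c^*$, Lemma A.1(a) and $B=o(N)$ make this positive for some $\mathcal K$, whp. Then $\mathcal H$ is degenerate.

Next, $d^r$ supports through one facet form a strictly balanced hypergraph, because $j/(r+j)$ increases with $j$. By the usual method of moments, the number of full facets converges to $\mathrm{Poisson}(\Lambda)$. Two full facets in a common support would give a family of weight at most $1+\theta-s<0$, which (4) excludes. For two full facets, (6) is at least one, since both spaces contain the constants. So two full facets also make $\mathcal H$ degenerate.

The probability of at most one full facet tends to $(1+\Lambda)\exp(-\Lambda)$. It remains to prove that, when $c<c^*$, the following holds whp: if (3) has a nonzero complex solution at some generic parameter value, then there are two full facets.

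**Step 3: a counting inequality.** Fix such a solution $\delta$, and let $I_h=\{i:\delta_{hi}\ne0\}$. Component $h$ *acts on* the facets $S_h\setminus\{i\}$ with $i\in I_h$. A facet is *active* if some component acts on it. Let $\mathcal T$ be the family of active facets.

For a family $\mathcal A$ of sets of variables, let $\Pi_{\mathcal A}$ be the projection that retains the monomials whose set of blocks belongs to $\mathcal A$. Its range has dimension $\|\mathcal A\|=\sum_{A\in\mathcal A}(d-1)^{|A|}$.

**Lemma A.2.** *Let $\emptyset\ne\mathcal K\subset\mathcal T$, and put $J_h=\{i\in I_h:S_h\setminus\{i\}\in\mathcal K\}$. Suppose that each $A\in\mathcal A$ lies in no member of $\mathcal T\setminus\mathcal K$, and lies in $S_h\setminus J_h$ for some $h$ with $|J_h|=1$. Then the polynomials $\Pi_{\mathcal A}\phi_{h,I}$ with $\emptyset\ne I\subset J_h$ are linearly dependent and span the range of $\Pi_{\mathcal A}$. In particular,*

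$$
\|\mathcal A\|+1\le\sum_h(2^{|J_h|}-1).
$$

Taking $\mathcal K=\{T\}$ gives, for every active $T$,

$$
m_T\ge1+\big\|\{A\subset T: A\text{ lies in no other active facet}\}\big\|. \tag{7}
$$

The same bound holds for the number of components acting on $T$. Thus $\mathcal T\subset\mathcal C$, and $m_T\ge D+2$ unless every ridge of $T$ lies in another active facet.

**Step 4: large and intermediate solutions.** Say that a family of facets is *connected* if it is connected under the relation of sharing a ridge. A *core* is a connected family $\mathcal K\subset\mathcal C$ in which every $T$ with $m_T=D+1$ shares each of its ridges with another member.

**Lemma A.3.** *There are constants $M,\eta>0$ such that, whp, no core has size between $M$ and $\eta N$.*

Let $\mathcal T_0=\mathcal T\cap\mathcal C_0$. A component acting on an isolated facet acts on no other facet. Lemma A.2 with $\mathcal K=\mathcal T$ and $\mathcal A=\mathcal T_0\cup\partial\mathcal T_0$ therefore gives

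$$
D|\mathcal T_0|+\ell|\partial\mathcal T_0|<(D+1)|\mathcal T_0|+2^sB.
$$

By Lemma A.1(b), $|\mathcal T_0|<\eta N/2$, and so $|\mathcal T|<\eta N$. The connected components of $\mathcal T$ are cores by (7). Each of them therefore has fewer than $M$ members.

**Lemma A.4.** *Suppose that the connected components of $\mathcal T$ have fewer than $M$ members, and that (4) holds with $M'$ sufficiently large. Then every active facet is acted on by a component with $|I_h|=1$. Moreover, $2^{|I_h|}\le1/\theta$ whenever $|I_h|\ge2$.*

**Step 5: moments of lower order.** The small pieces of $\mathcal T$ might still cancel each other in lower degrees. Put

$$
\alpha_i=\binom ri(d-1)^{r-i},\qquad D_t=\sum_{i<t}\alpha_i,\qquad F(t)=\theta(D_t+1)-t.
$$

The definition of $\theta$ gives $F(1)\ge0$ and $F(r)\ge0$. We claim that $F(t)>0$ for $1<t<r$. The increments are $F(t+1)-F(t)=\theta\alpha_t-1$, and $\alpha_{t+1}/\alpha_t$ is strictly decreasing. If $r<d$, the $\alpha_t$ decrease strictly for $t\ge1$, so $F$ is strictly concave. If $r\ge d$, then $r\ge3$ by (A1), and $\alpha_1\ge D+2$. In that case the increments start positive, and after the first nonpositive one they are all negative. The claim follows in both cases.

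For $2\le t\le r$, a *$t$-cluster* is a connected component of $\mathcal T$ under the relation $|T\cap T'|>r-t$. For a $t$-cluster $\mathcal K$, let $E(\mathcal K)$ consist of the supports of the components acting on its members. These families are disjoint for distinct $t$-clusters. We show that

$$
\omega\{E(\mathcal K)\}\le r-t-F(t),\quad\text{with strict inequality if }|\mathcal K|>1. \tag{8}
$$

Let $V$ be the union of $\mathcal K$. Let $\mathcal A$ consist of all subsets of members of $\mathcal K$ that have more than $r-t$ elements. Let $z$ count the supports in $E(\mathcal K)$ with $|I_h|\ge2$; these lie inside $V$. Lemmas A.2 and A.4 give $\|\mathcal A\|+1\le|E(\mathcal K)|+z/\theta$. By (5),

$$
\omega\{E(\mathcal K)\}\le|V|-\theta(\|\mathcal A\|+1).
$$

Evaluate the right side by adding the facets one at a time, each related to an earlier one. After the first facet it equals $r-\theta(D_t+1)=r-t-F(t)$. A later facet $T$ brings $\tau<t$ new variables. If $\tau=0$, the right side does not increase. If $\tau\ge1$, then all but one of the sets $A\subset T$ with $|T\setminus A|\le\tau$ contain a new variable. So $\|\mathcal A\|$ grows by at least

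$$
D_\tau+\Big\{\binom r\tau-1\Big\}(d-1)^{r-\tau}\ge D_\tau+2>\tau/\theta,
$$

where we used (A1) and $F(\tau)\ge0$. The right side then decreases strictly. The second facet has $\tau\ge1$, which proves (8).

The 2-clusters have bounded size by Step 4. Suppose that the $t$-clusters have bounded size, for some $2\le t<r$. List the $t$-clusters within a $(t+1)$-cluster so that each shares at least $r-t$ variables with an earlier one. By (8), the supports of the first $n$ of them have total weight at most $r-t-nF(t)$. Since $F(t)>0$, (4) bounds their number by $r/F(t)$. By induction, the $r$-clusters have bounded size.

For $t=r$, the right side of (8) is at most zero. By (4), every $r$-cluster is therefore a single facet, which means that the active facets are pairwise disjoint. Inequality (7) now gives $m_T\ge d^r$ for every active $T$. If there were only one active facet, the empty set would also count in (7), giving $m_T>d^r$, contrary to Step 1. So there are two full facets. ∎

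### A.2 Proof of Theorem 3.2

The defect is the nullity of the Jacobian of (2) at a generic point. The terms of degree $s$ force a kernel vector to leave $w$ and $u$ fixed, and the constant term makes it tangent to $\sum_h\nu_h=1$. So $\Delta$ is the dimension of the space of linear relations among the $\phi_{h,\{i\}}$. This is monotone in the pattern, and we may again use independent inclusion.

The leading forms $\prod_{j\in T}\langle u_j,x_j\rangle$ span a space of dimension $D$, so any $D$ or fewer generic ones are independent. Hence relations involve only overloaded facets. If $\Delta_0$ is the dimension of the relations involving only isolated facets, then $\Delta_0\le\Delta\le\Delta_0+B$.

By (6), $\Delta_0\ge\operatorname{def}(\mathcal C_0)-O(p^{r-2})$. For the upper bound, suppose that $\Delta_0>0$. Relations on isolated facets correspond to solutions of (3). Take one with as many nonzero coordinates as possible, and let $\mathcal T$ be its active family. Every other such relation uses only these coordinates, of which there are at most $(D+1)|\mathcal T|$. By Lemma A.2 with $\mathcal A=\mathcal T\cup\partial\mathcal T$, the corresponding polynomials have rank at least $D|\mathcal T|+\ell|\partial\mathcal T|$. Thus $\Delta_0\le\operatorname{def}(\mathcal C_0)$.

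Since $0\le\operatorname{def}(\mathcal C)-\operatorname{def}(\mathcal C_0)\le B=o(N)$ whp, Lemma A.1(a) completes the proof. ∎

### A.3 Proof of Proposition 3.3

If all $m_T\le D$, the independence of leading forms just noted, applied to the terms of degree $r$ in (3), gives $\delta=0$.

By Rödl (1985), there is a family of $\{1-o(1)\}\binom pr/s$ supports with all $m_T\le1$. The union of $D$ independently relabeled copies has all $m_T\le D$, and in expectation it loses only a fraction $O(1/p)$ of its members to repetition. This gives the lower bound.

Conversely, the $ks$ polynomials $\phi_{h,\{i\}}$ lie in a space of dimension $D\binom pr+O(p^{r-1})$. If $ks$ exceeds that dimension, then $\Delta>0$, and the constant rank theorem rules out identifiability. ∎

### A.4 Proof of Lemma A.1

Let $X_T=1(T\in\mathcal C)$ and $\rho=\Pr(X_T=1)$, so that $p\rho\to c$. If $c=0$, then $|\mathcal C|=o(N)$ whp and both claims are immediate. Assume $c>0$, and let $\mathcal Y$ contain each facet independently with probability $\rho$.

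We first compare $\mathcal C$ with $\mathcal Y$, by a coupling of the kind used in Poisson approximation (Barbour, Holst and Janson, 1992). Let $\Psi$ be a function of a family of facets that is 1-Lipschitz for the Hamming distance. Replace the $X_T$ by independent Bernoulli variables one at a time. The step at $T$ changes the mean of $\Psi$ by

$$
\pm\rho\,\{E(\Psi_T\mid X_T=1)-E\Psi_T\},
$$

where $\Psi_T\in[-1,1]$ is the increment of $\Psi$ in coordinate $T$, a function of the other coordinates.

To realize the conditioning, resample only the $s$-sets containing $T$. Another indicator $X_{T'}$ can change only if an old or new support through $T$ shares a facet with a support not through $T$. This has probability $O(\mu)$. Summing over $T$ gives $|E\Psi(\mathcal C)-E\Psi(\mathcal Y)|=O(p^r\rho\mu)=o(N)$, uniformly in $\Psi$. By Kantorovich duality, there is a coupling with $E|\mathcal C\triangle\mathcal Y|=o(N)$. It suffices to prove both claims for $\mathcal Y$.

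(a) By Hall's theorem, $\operatorname{def}(\mathcal Y)$ is the least number of facets left over when facets are assigned to their own ridges, at most $\ell$ per ridge. The incidence graph of facets and ridges converges locally to the tree in which a ridge has $\mathrm{Poisson}(c)$ children and a facet has $r-1$ children. This is Lemma 3.1 of Linial and Peled (2016) for $r\ge3$, and is classical for $r=2$. Explorations of fixed depth from two independent uniform ridges use disjoint variables whp, so the empirical law of neighborhoods converges in probability.

The random $r$-uniform hypergraph with mean degree $c$ has the same local limit. The normalized size of a maximum assignment converges along locally convergent sequences, to a value depending only on the limit (Lelarge, 2012; Salez, 2013). The result quoted in Section 3.1 now gives (a).

(b) For a family $\mathcal R$ of ridges, let $[\mathcal R]$ consist of the facets all of whose ridges are in $\mathcal R$. If $|[\mathcal R]|\le\zeta pN$, then

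$$
\Pr(|\mathcal Y\cap[\mathcal R]|\ge\eta N)\le(C\zeta/\eta)^{\eta N}\le4^{-N}
$$

for a small enough $\zeta>0$. There are $2^N$ families $\mathcal R$. So whp every $\mathcal K\subset\mathcal Y$ with $|\mathcal K|\ge\eta N$ has $|[\partial\mathcal K]|>\zeta pN$.

Choose $c'\in(c,c^*)$ and put $\epsilon=(c'-c)\zeta/4$. Suppose that some such $\mathcal K$ has $|\mathcal K|-\ell|\partial\mathcal K|>-\epsilon N$. Add every facet independently with probability $(c'-c)/p$. Whp at least $2\epsilon N$ new facets fall in $[\partial\mathcal K]$, so the enlarged family has $\operatorname{def}\ge\epsilon N$. By (a) and $G(c')=0$, this has probability tending to zero. ∎

### A.5 Proof of Lemma A.2

The argument is a variant of the one behind the theorem of Rado (1942) on independent representatives of subspaces.

Apply $\Pi=\Pi_{\mathcal A}$ to (3). A surviving term has $I\subset I_h$ and $A\subset S_h\setminus I$ for some $A\in\mathcal A$. For each $i\in I$, the active facet $S_h\setminus\{i\}$ then contains $A$, and so belongs to $\mathcal K$. Hence $I\subset J_h$. We obtain a linear relation among the polynomials in the statement, with every coefficient nonzero.

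Suppose that $J_h=\{i\}$, and put $T=S_h\setminus\{i\}$. Component $h$ contributes one term to this relation. So $\Pi\phi_{h,\{i\}}$ lies in the span $W$ of the polynomials contributed by the other components. The space $W$ is defined by linear equations over the field generated by the $u$'s and $b$'s of those components. The free coordinates of $(u_{hj},b_{hj})_{j\in T}$ are algebraically independent over that field, so the equations hold identically in these coordinates. As they vary, the polynomials $\phi_{h,\{i\}}$ span $\mathcal P_T$. Therefore $\Pi\mathcal P_T\subset W$. By hypothesis, these spaces $\Pi\mathcal P_T$ together span the range of $\Pi$. ∎

### A.6 Proof of Lemma A.3

Let $\mathcal K$ be a core of size $m$. For each $T\in\mathcal K$, select $\min(m_T,D+2)$ supports through $T$. Let $E$ be the family of selected supports, and put $e=|E|$. Then $m/s\le e\le(D+2)m$.

Call the connected components of the containment graph on $\mathcal K\cup E$ *clumps*, and let $\kappa$ be their number. Every clump has at least $D+1$ supports. Two facets lie together in at most one support, so a clump with exactly $D+1$ supports has a single facet. We call that facet *plain*. It has $m_T=D+1$, and so shares each of its ridges with another member of $\mathcal K$.

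To count pairs $(\mathcal K,E)$, join spanning trees of the clumps by $\kappa-1$ links between facets that share a ridge. Root the resulting tree at a facet. There are at most $C^m$ shapes, including the types of the nodes, and at most $p^r$ roots. Given its parent, a support has at most $p$ choices, a facet below a support has at most $s$, and a facet below a facet has at most $rp$. For given $m,e,\kappa$, the expected number of pairs is thus at most

$$
p^rC^mp^{e+\kappa}q^e\le p^rC^mp^{\kappa-\theta e}. \tag{9}
$$

Summation over $e$ and $\kappa$ can be absorbed into $C^m$.

If $s=3$, then $d\ge3$ and $\theta>1/(D+1)$. So (9) is at most $p^r(Cp^{-\epsilon})^m$ for a fixed $\epsilon>0$. The sum over $m\ge M$ tends to zero for large $M$.

Now let $s\ge4$. If $m'$ facets are not plain, their clumps contain at least $(D+1)m'/s$ supports, and at least $D+2$ each. Hence $e-(D+1)\kappa\ge m'/(2s)$. Pairs with $m'\ge m/20$ again contribute at most $p^r(Cp^{-\epsilon})^m$.

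Suppose that $m'<m/20$. In the graph on $\mathcal K$ defined by sharing a ridge, plain facets have degree at least $r\ge3$. We need a spanning tree with many leaves, as in Kleitman and West (1991), and a crude bound suffices. Take a spanning tree with the greatest number $L$ of leaves. Every vertex $x$ of graph degree at least three is within tree distance two of a vertex whose tree degree is not two. Otherwise, take a non-tree edge $xy$, with tree path $x,x_1,x_2,\dots,y$. Add $xy$, and delete $xx_1$ if $y=x_2$ or $x_1x_2$ if not. This would increase $L$. The tree has fewer than $2L$ vertices of degree other than two, joined by fewer than $2L$ paths. Hence $m-m'\le10L$, and at least $0.045m$ leaves are plain.

For each plain leaf, choose a neighbor across each of its $r$ ridges. These choices define a graph on the plain leaves in which every subgraph has average degree at most $2r$. It therefore has an independent set $\mathcal L$ of size $n=\lceil m/(50s)\rceil$. The family $\mathcal K\setminus\mathcal L$ is connected and covers every ridge of every member of $\mathcal L$.

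Delete the clumps of $\mathcal L$. By (9), the expected number of possible remainders is at most $p^rC^m$. A remainder has at most $rm$ ridges. By the Loomis–Whitney inequality, at most $(rm)^{r/(r-1)}$ facets have all their ridges among these. There are thus at most $(Cm^{1/(r-1)})^n$ choices of $\mathcal L$. The deleted supports contribute a factor of at most $(pq)^{(D+1)n}\le(C/p)^n$. For $m\le N$, the expected number of pairs is therefore at most

$$
p^r\Big\{C\big(m^{1/(r-1)}/p\big)^{1/(50s)}\Big\}^m.
$$

For $M\le m\le p^{(r-1)/2}$, this is at most $p^r(Cp^{-1/(100s)})^m$. For $p^{(r-1)/2}<m\le\eta N$ and small $\eta$, it is at most $p^r2^{-m}$. Both sums tend to zero when $M$ is large. ∎

### A.7 Proof of Lemma A.4

**The case $d\ge3$.** Here $\theta\le2^{-r}$, so $r\theta\le1/2$. Let $\mathcal K$ be a family of overloaded facets with union $V$. Let $E$ consist of all supports through its members, and let $z$ count those containing at least two members. Then $|E|\ge(D+1)|\mathcal K|-rz$, and (5) gives

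$$
\omega(E)\le|V|-|\mathcal K|-z/2. \tag{10}
$$

If $|I_h|=s$, take $\mathcal K$ to be the $s$ facets of $S_h$. Then (10) is negative, contrary to (4). So $2^{|I_h|}\le2^r\le1/\theta$.

By (7), at least $D+1$ components act on an active facet $T$. Suppose that $D+1$ of them each act on a second facet. These second facets are distinct. Together with $T$ they give $|\mathcal K|=D+2$, $|V|\le r+D+1$ and $z\ge D+1$. Then (10) is at most $r-1-(D+1)/2<0$, again contrary to (4).

**The case $d=2$.** Now $s\ge4$ and $\theta=1/2$. We show that $|I_h|\le1$ for every $h$, using the following lemma.

**Lemma A.5.** *Let $s\ge4$. Let $\mathcal F$ be a family of $(s-1)$-subsets of a set $V$, carrying integers $o_T\ge0$, and let $\mathcal Z$ be a family of $s$-subsets of $V$. Suppose that $n_T=o_T+|\{S\in\mathcal Z:S\supset T\}|$ is at least two for every $T\in\mathcal F$. Suppose also that there are $T_0,\dots,T_n\in\mathcal F$, with $n\ge2$ and union $V$, such that:*

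*(i) each $T_i$ with $i\ge1$ has exactly one element outside its predecessors, and $T_1$ shares a ridge with $T_2$;*

*(ii) for each $i$, $n_{T_i}-2$ is at least the number of ridges of $T_i$ lying in no other member of $\mathcal F$.*

*Then $\sum_To_T+3|\mathcal Z|>2|V|$.*

Let $\mathcal K$ be a connected component of $\mathcal T$, with union $V$. Suppose that $|V|>s$. Take two members sharing a ridge, and let $W$ be their union. By connectedness, some member $T_2\not\subset W$ shares a ridge with a member $T_1\subset W$. Let $T_0$ be another member inside $W$. Connectedness lets us continue the sequence, one new element at a time, until it covers $V$.

Take $\mathcal F=\mathcal K$, and let $E$ consist of all supports through its members. Let $\mathcal Z$ consist of those inside $V$, and let $o_T$ count the others through $T$. Then $n_T=m_T$, and (ii) follows from (7). Lemma A.5 and (5) give $2\omega(E)\le2|V|-\sum_To_T-3|\mathcal Z|<0$, contrary to (4). Hence $|V|\le s$.

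Now suppose that $|I_h|\ge2$, and let $\mathcal K$ be the connected component on which $h$ acts. It consists of $t\ge2$ facets of $S_h$, each with $s-t$ unshared ridges. Let $o$ be the number of supports other than $S_h$ through these facets. By (7), $o\ge t(s-t+1)$. By (4) and (5), $o\le2s-3$. Since $t(s-t+1)\ge2s-2$ for $2\le t\le s-1$, we must have $t=s$.

Divide (3) by $w_1$, and let $K$ be the field generated by the ratios $w_g/w_1$. There are $s+o$ coordinates $\delta_{gi}$ with $S_g\setminus\{i\}\in\mathcal K$. The terms of degree $r$ in (3) impose $s$ independent linear relations on them. So they generate an extension $K'$ of $K$ with transcendence degree at most $o$.

For each ridge $R\subset S_h$, the coefficient of $\prod_{j\in R}x_j$ in (3) gives

$$
\sum_{g:\,S_g=R\cup\{i,j\}}\frac{w_g}{w_1}\,(\delta_{gi}b_{gj}+\delta_{gj}b_{gi}+\delta_{gi}\delta_{gj})=0. \tag{11}
$$

Every active facet through $R$ belongs to $\mathcal K$, so (11) is an affine equation in $b$ over $K'$. Choose a facet $R\cup\{j\}\subset S_h$ and a component $g\ne h$ acting on it. This component acts on no other facet, since otherwise $S_g=S_h$. So $b_{gj}$ has a nonzero coefficient in the equation for $R$, and a zero coefficient in the equation for every other ridge.

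Thus $\binom s2$ of the $b$'s lie in the field generated over $K'$ by the remaining $b$'s. All the $b$'s are algebraically independent over $K$, so $\binom s2\le o\le2s-3$. This is false for $s\ge4$. ∎

### A.8 Proof of Lemma A.5

We use induction on $n$. For $n=2$ we have $|V|=s+1\ge5$. The complements of the members of $\mathcal F$ are the edges of a graph on $V$, and the complements of the members of $\mathcal Z$ are vertices. Mark the three edges corresponding to $T_0,T_1,T_2$. They are connected and have no common vertex, so they form a triangle or a path.

Let $\sigma(x)$ count the marked edges containing neither $x$ nor a neighbor of $x$. These correspond to the unshared ridges $T_i\setminus\{x\}$. By (ii), $\sum_Tn_T\ge\sum_x\{\deg x+\sigma(x)\}$. Since $V\setminus\{x\}$ contains $\deg x$ members of $\mathcal F$,

$$
\sum_To_T+3|\mathcal Z|\ge\sum_{x\in V}\{\min(3,\deg x)+\sigma(x)\}.
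$$

Every summand is at least two. Indeed, $\sigma(x)=3$ if $\deg x=0$, and if $\deg x=1$ then some marked edge avoids the neighbor of $x$.

Some summand is at least three. This is clear if some degree exceeds two, so assume that none does. If the marked edges form a triangle, any other vertex has $\sigma(x)=3$. If they form a path $v_1v_2v_3v_4$, take a fifth vertex $x$. It is adjacent to neither $v_2$ nor $v_3$, so $v_2v_3$ counts in $\sigma(x)$. Each of $v_1$ and $v_4$ either is adjacent to $x$ or lies on another edge counted in $\sigma(x)$. So $\deg x+\sigma(x)\ge3$, which settles the case $n=2$.

For $n>2$, let $v$ be the new element of $T_n$, and suppose that $z$ members of $\mathcal Z$ contain $v$. Delete $v$ and all sets containing it. Then make the following adjustments, in order.

1. If $z=1$, with deleted set $S$, increase $o_{S\setminus\{v\}}$ by one if $S\setminus\{v\}\in\mathcal F$.
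2. If $z\ge2$, then for each deleted $S\in\mathcal Z$, include $S\setminus\{v\}$ in $\mathcal F$ and increase $o_{S\setminus\{v\}}$ by two, starting from zero if the facet is new.
3. For each deleted $T\in\mathcal F$ such that $T\setminus\{v\}$ now lies in exactly one member $T'$ of $\mathcal F$, increase $o_{T'}$ by one.

The hypotheses then hold for $T_0,\dots,T_{n-1}$. A deleted $T$ with $o_T=0$ causes no adjustment of type 3, because it lay in two deleted members of $\mathcal Z$, and these now supply two facets through $T\setminus\{v\}$. So the adjustments of type 3 add no more than the deleted $o_T$ remove.

The total $\sum_To_T+3|\mathcal Z|$ therefore drops by at least $3-1=2$ if $z=1$, and by at least $3z-2z\ge2$ if $z\ge2$. If $z=0$, it drops by at least $\sum_{T\ni v}(o_T-1)$, where every $o_T\ge2$. This is at least two if two facets were deleted. If only $T_n$ was deleted, its $s-2$ ridges through $v$ were unshared, so $o_{T_n}\ge s$ by (ii). In every case the total drops by at least two, and the induction is complete. ∎
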